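# A Direct Convergence Proof for Monte Carlo Variational EM in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter estimation in hidden Markov random fields involves an intractable posterior and an intractable partition function. The Monte Carlo variational EM (MCVEM) algorithm of Forbes and Fort handles the first by a mean-field approximation and the second by simulation. Its almost sure convergence was established through a general theory of perturbed iterative maps. We give a short, self-contained proof. A single lemma, obtained from the intermediate value theorem, shows that a level of the objective which the algorithm keeps crossing downward is the value of a fixed point. This yields both stability and convergence. We work under the original assumptions on regularity, concavity, level sets, fixed-point values and Monte Carlo errors, but we need neither strict concavity nor unique maximizers. Two compactness conventions are made explicit: level sets stay away from the missing boundary of the parameter space, and the truncation sets eventually contain every compact set. We show that the theorem fails without either one.**

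***Index Terms*—Almost sure convergence, hidden Markov random fields (HMRFs), Markov chain Monte Carlo, variational expectation maximization (VEM).**

## I. Introduction

MODELS with hidden variables are usually fitted by the expectation maximization (EM) algorithm [1] or, when the posterior is out of reach, by its variational version (VEM) [2]. Both increase an objective function at each iteration, and their convergence theory rests on this fact. In a hidden Markov random field (HMRF), the objective also contains a partition function that cannot be computed. Forbes and Fort [3] estimated it by Markov chain Monte Carlo and restarted the iterations whenever they left an expanding compact set. The resulting Monte Carlo VEM (MCVEM) algorithm is no longer monotone. Their main result [3, Theorem 2] is that, almost surely, it restarts finitely often and its objective approaches the set of values taken at the fixed points of VEM. If these values contain no interval, the iterates approach the set of fixed points.

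The proof is outlined in [3] and detailed in the report [4]. According to the outline, it extends three propositions of Fort and Moulines [5, Propositions 9–11] to time-dependent point-to-set maps. It then checks their hypotheses by comparing, at each iteration, the simulated maximizer with that of an exact algorithm. We know of no other proof, and our comparisons refer to this outline. The same propositions underlie later work on approximate EM [6]. A recent analysis of Monte Carlo majorization-minimization [7] assumes summable error tolerances, which are not available here.

In this paper, we prove the theorem directly, with no auxiliary algorithm and no result on perturbed maps. Several ingredients are classical. Arguing along convergent subsequences is the method of Zangwill [8], applied to EM in [9] and to VEM in [10]. The use of levels that are not critical values is familiar in stochastic approximation (see [11], [12] and also [5]), as are expanding truncations [13], [14]. Localizing a random maximizer by concavity is a standard device [15]. What we add is a one-step lemma that combines these ideas and settles stability and convergence together.

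We recall the model (Section II) and the algorithm (Section III), comment on the assumptions and the argument (Section IV), and treat the Potts model with a compact parameter set (Section V). The theorem and its complete proof are in Appendix I.

## II. Hidden Markov Random Fields and VEM Algorithms

Each site $i$ of a finite set $S$ carries a hidden label in $V=\{e_1,\dots,e_K\}$. The labels form a field with values in $\mathcal Z=V^S$ and law
$$p_Z(\mathbf z;\beta)=W(\beta)^{-1}e^{-H(\mathbf z;\beta)},\qquad W(\beta)=\sum_{\mathbf z}e^{-H(\mathbf z;\beta)}.$$
The observation $\mathbf y$ is fixed. For $\psi=(\theta,\beta)\in\Psi=\Theta\times\mathcal B$, we write $p(\mathbf z;\psi)=p_{Y|Z}(\mathbf y|\mathbf z;\theta)\,p_Z(\mathbf z;\beta)$ for the complete likelihood, which is positive and continuous in $\psi$.

Let $\mathcal I$ be the compact set of product distributions $q=\prod_i q_i$ on $\mathcal Z$. Let $\mathcal I_r$ be the subset on which $\sum_i q_i(e_k)>0$ for every $k$. VEM alternately maximizes, in $q$ and in $\psi$, the function
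$$F(q,\psi)=\sum_{\mathbf z}q(\mathbf z)\ln\frac{p(\mathbf z;\psi)}{q(\mathbf z)},$$
which is continuous on $\mathcal I\times\Psi$. We put $L=\exp F$. For fixed $q$, $F$ is the sum of a function of $\theta$ and a function of $\beta$. Maximizing in $q$ amounts to minimizing the Kullback–Leibler divergence from $q$ to the posterior.

If $q$ maximizes $F(\cdot,\psi)$ on $\mathcal I$, then
$$q_i(e_k)\ \ge\ \frac{\min_{\mathbf z}p(\mathbf z;\psi)}{K\max_{\mathbf z}p(\mathbf z;\psi)}>0\qquad\text{for all } i,k. \tag{1}$$
Indeed, with the other factors fixed, $F$ equals $\sum_k q_i(e_k)\{m_k-\ln q_i(e_k)\}$ plus a constant, where each $m_k$ is an average of values of $\ln p(\cdot;\psi)$. The only maximizer is $q_i(e_k)\propto e^{m_k}$, which gives (1) (see [16] for a similar bound). Consequently, maximizing over $\mathcal I$ or over $\mathcal I_r$ is the same problem.

The set of fixed points of VEM is
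$$\mathcal L=\Big\{(q,\psi)\in\mathcal I\times\Psi:\ F(q,\psi)=\max_{\mathcal I}F(\cdot,\psi)=\max_{\Psi}F(q,\cdot)\Big\}.$$
It is closed in $\mathcal I\times\Psi$ by continuity, and it lies in $\mathcal I_r\times\Psi$ by (1).

## III. Monte Carlo VEM Algorithm

Given a Markov chain $\{Z^j\}_j$ with invariant law $p_Z(\cdot;b)$, the partition function is estimated by
$$\tilde W^{J,b}(\beta)=\frac1J\sum_{j=1}^J\frac{e^{-H(Z^j;\beta)}}{p_Z(Z^j;b)}.$$
Fix sample sizes $\{J_t\}_t$, radii $\{\gamma^t\}_t$ with $\gamma:=\inf_t\gamma^t>0$, and increasing compact subsets $\{\mathcal C^t\}_t$ of $\mathcal I_r\times\Psi$ such that
$$\text{every compact subset of }\mathcal I_r\times\Psi\text{ lies in some }\mathcal C^t. \tag{2}$$
Start from $u^0=(q^0,\psi^0)\in\mathcal I_r\times\Psi$ and $\tau^0=0$. Given $u^t=(q^t,\theta^t,\beta^t)$, a candidate $\hat u^{t+1}=(\hat q^{t+1},\hat\theta^{t+1},\hat\beta^{t+1})$ is built and tested as follows.

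i) Let $\hat q^{t+1}$ maximize $F(\cdot,\psi^t)$.

ii) Let $\hat\theta^{t+1}$ maximize $\theta\mapsto\sum_{\mathbf z}\hat q^{t+1}(\mathbf z)\ln p_{Y|Z}(\mathbf y|\mathbf z;\theta)$.

iii) Run the chain with invariant law $p_Z(\cdot;\beta^t)$ from a fixed initial distribution $\lambda$. Let $\hat\beta^{t+1}$ maximize
$$\beta\mapsto-\sum_{\mathbf z}H(\mathbf z;\beta)\,\hat q^{t+1}(\mathbf z)-\ln\tilde W^{J_t,\beta^t}(\beta) \tag{3}$$
over $\mathcal B^t=\{\beta\in\mathcal B:|\beta-\beta^t|\le\gamma^t\}$.

iv) If $\hat u^{t+1}\in\mathcal C^{\tau^t}$, set $u^{t+1}=\hat u^{t+1}$ and $\tau^{t+1}=\tau^t$. Otherwise restart, that is, set $u^{t+1}=u^0$ and $\tau^{t+1}=\tau^t+1$.

Ties may be broken in any measurable way.

## IV. Convergence of MCVEM

The formal statements are deferred to Appendix I, where assumptions **A1**–**A6** are numbered as in [3]. Here we explain how they relate to the original ones and how the proof goes.

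As in [3], where $\ln p$ and concavity on $\mathcal B$ are used throughout, the likelihood is positive and $\mathcal B$ is an interval. Our **A2** is weaker than the original, which asks for two derivatives, strict concavity and unique maximizers. Two other points need care.

- The level sets of $L$ are called bounded in [3] and are then used as compact sets. We ask only that their $\psi$-components lie in a compact subset of $\Psi$. This follows from the compactness used in [3], and it is plain boundedness when $\Psi$ is closed.
- The sets $\mathcal C^t$ are described in [3] as increasing with union $\mathcal I_r\times\Psi$. We read this as (2), which follows whenever each set lies in the relative interior of the next.

Neither convention can be avoided. Take any model satisfying the assumptions, and append to $\theta$ a coordinate $s\in D$ on which the likelihood does not depend. Use the compact sets $\mathcal C^t\times\big(D\setminus(0,\frac1{t+1})\big)$, start from $s=1$, and let Step ii) select $\hat s^{t+1}=\frac1{t+2}$. Since $\tau^t\le t$, every candidate is rejected and $\tau^t\to\infty$. For $D=[0,1]$, the sets increase to the whole space and only (2) fails. For $D=(0,1]$, the level sets are bounded in the Euclidean sense and only our reading of **A3** fails.

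The proof runs as follows. Integrating the assumed gradient bound shows that the error in (3) becomes almost constant on compact intervals (Lemma 1). In the limit, an iteration therefore cannot lower $F$, and it can leave $F$ unchanged only by passing through a point of $\mathcal L$ (Lemma 2). So a level that is crossed downward infinitely often belongs to $F(\mathcal L)$.

We use this fact twice. Infinitely many restarts would force such crossings at a level below $F(u^0)$ chosen outside $F(\mathcal L)$, so the algorithm is stable. If $F(u^t)$ oscillates, every intermediate level is crossed infinitely often, so the whole range of oscillation lies in $F(\mathcal L)$.

## V. Application to Image Segmentation

Consider the Potts model $H(\mathbf z;\beta)=-\beta U(\mathbf z)$, where $U$ counts the neighboring pairs with equal labels. Let the observations be conditionally independent and Gaussian, with a mean and a standard deviation for each class. Restrict $\psi$ to a compact box on which the standard deviations are positive. Use the systematic-scan Gibbs sampler with $J_t\ge t^\kappa$ for some $\kappa>0$.

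Appendix II shows that all the assumptions hold and that $L(\mathcal L)$ has an empty interior. Hence, almost surely, $L(u^t)$ converges and $u^t$ approaches $\mathcal L$. Dispensing with strict concavity is useful here, because (3) is affine in $\beta$ whenever $U$ is constant on the sample.

## VI. Discussion and Future Work

The proof never compares a simulated maximizer with an exact one, and it needs no uniform bound on the gain of VEM away from $\mathcal L$. Probability enters only through Lemma 1, so any approximation of $W$ that satisfies this lemma and keeps (3) concave is covered. Assumption **A4** serves only to provide one number below $F(u^0)$ and outside $F(\mathcal L)$.

Like [3], we treat a scalar $\beta$ and assume that Step i) returns a global maximizer. In practice that step is carried out by fixed-point iterations, and extending the argument to them would be worthwhile.

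## Appendix I
## Convergence Theorem

### A. Model Assumptions

**A1:** $\mathcal Z$ is finite, $\Theta\subseteq\mathbb R^{n_\theta}$, and $\mathcal B\subseteq\mathbb R$ is an interval.

**A2:**

i) For each $\mathbf z$, $p(\mathbf z;\cdot)$ is positive and continuous on $\Psi$.

ii) The maxima in Steps ii) and iii) are attained.

iii) For each $\mathbf z$, $H(\mathbf z;\cdot)$ is continuously differentiable. For each $q\in\mathcal I_r$ and $\theta\in\Theta$, $F(q,\theta,\cdot)$ is concave.

iv) The function (3) is concave on $\mathcal B$ for every sample that the chain can produce.

**A3:** For each $c\in\mathbb R$, there is a compact set $\Psi_c\subseteq\Psi$ such that $q\in\mathcal I_r$ and $F(q,\psi)\ge c$ imply $\psi\in\Psi_c$.

**A4:** Either $L(\mathcal L)$ is compact, or $L(\mathcal L\cap\mathcal K)$ is finite for each compact $\mathcal K\subseteq\mathcal I_r\times\Psi$.

### B. Monte Carlo Approximations

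Let $\mathbb E_{\lambda,b}$ denote expectation for the chain with initial law $\lambda$ and invariant law $p_Z(\cdot;b)$.

**A5:** There is $r\ge2$ such that, for each compact interval $I\subseteq\mathcal B$,
$$C_I:=\sup_{\beta,b\in I}\ \sup_{J\ge1}\ J^{r/2}\,\mathbb E_{\lambda,b}\Big|\partial_\beta\big\{\ln\tilde W^{J,b}(\beta)-\ln W(\beta)\big\}\Big|^r<\infty .$$

**A6:** $\sum_t J_t^{-r/2}<\infty$.

Write $R_t=\ln\tilde W^{J_t,\beta^t}-\ln W$ for the error at iteration $t$.

*Lemma 1:* Assume **A1**, **A2**, **A5** and **A6**. Almost surely, for every compact interval $I\subseteq\mathcal B$,
$$\varepsilon_t(I):=\mathbf 1_{\{\beta^t\in I\}}\int_I|R_t'(\beta)|\,d\beta\longrightarrow0 .$$

*Proof:* Apply Hölder's inequality, condition on the past and use **A5**. This gives $\mathbb E[\varepsilon_t(I)^r]\le|I|^rC_IJ_t^{-r/2}$. By **A6**, $\sum_t\varepsilon_t(I)^r<\infty$ almost surely. Countably many intervals suffice, because $\varepsilon_t(I)$ increases with $I$. ∎

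### C. Convergence Theorem

*Theorem 1 (Forbes and Fort [3, Theorem 2]):* Assume **A1**–**A6**, (2) and $\inf_t\gamma^t>0$. With probability one, the following hold.

a) $\lim_t\tau^t<\infty$, and $\{u^t\}_t$ stays in a compact subset of $\mathcal I_r\times\Psi$. In particular, $\limsup_t|\psi^t|<\infty$.

b) $\{L(u^t)\}_t$ converges to a connected component of $L(\mathcal L)$. More precisely, if $\Omega$ is the set of cluster points of $\{u^t\}_t$, then
$$\big[\liminf_tL(u^t),\ \limsup_tL(u^t)\big]\subseteq L(\mathcal L\cap\Omega).$$

c) If $L(\mathcal L\cap\mathrm{Cl}(\{u^t\}_t))$ has an empty interior, then $L(u^t)$ has a limit $L^*$, and $u^t$ converges to the set $\{u\in\mathcal L:L(u)=L^*\}$.

From now on, we fix a path on which the conclusion of Lemma 1 holds. The rest of the argument is deterministic.

*Lemma 2:* Suppose that, along an infinite set $T$ of times,
$$(\hat q^{t+1},\psi^t)\to(q,\psi)\in\mathcal I\times\Psi\qquad\text{and}\qquad\limsup F(\hat u^{t+1})\le\ell\in\mathbb R .$$
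Then $F(q,\psi)\le\ell$. If equality holds, then $(q,\psi)\in\mathcal L$.

*Proof:* Write $\psi=(\theta,\beta)$. We claim that
$$F(q,\theta',b)\le\ell\qquad\text{for all }(\theta',b)\in\Psi\text{ with }|b-\beta|<\gamma. \tag{4}$$
Suppose instead that $\ell<c<c'<F(q,\theta',b)$ for such a pair. Put $g_t=F(\hat q^{t+1},\hat\theta^{t+1},\cdot)$, so that (3) equals $g_t-R_t$ up to a constant. For large $t\in T$, we have $b\in\mathcal B^t$ and, by Step ii),
$$g_t(\hat\beta^{t+1})<c<c'<F(\hat q^{t+1},\theta',b)\le g_t(b).$$
Hence $g_t(b_t)=c$ for some $b_t$ between $b$ and $\hat\beta^{t+1}$. By **A3** and the convergence of $\beta^t$ along $T$, a single compact interval $I\subseteq\mathcal B$ contains $b$ and all these $b_t$ and $\beta^t$.

By Step iii), the concave function $g_t-R_t$ is at least as large at $\hat\beta^{t+1}$ as at $b$. It is therefore at least as large at $b_t$ as at $b$. Thus
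$$c'-c<g_t(b)-g_t(b_t)\le R_t(b)-R_t(b_t)\le\varepsilon_t(I)\to0,$$
a contradiction. This proves (4), and in particular $F(q,\psi)\le\ell$.

Now suppose $F(q,\psi)=\ell$. Passing to the limit in Step i) shows that $q$ maximizes $F(\cdot,\psi)$, so $q\in\mathcal I_r$. By (4), $\theta$ maximizes $F(q,\cdot,\beta)$, and $\beta$ is a local, hence global, maximizer of the concave function $F(q,\theta,\cdot)$. Since $F(q,\cdot)$ is a function of $\theta$ plus a function of $\beta$, the point $\psi$ maximizes it. ∎

*Proof of Theorem 1:* Put $f_t=F(u^t)$.

*Stability.* By **A4** and (2), $F(\mathcal L)$ is bounded below or countable. Choose $c<f_0$ with $c\notin F(\mathcal L)$. By (1), the maximizers of $F(\cdot,\psi)$ for $\psi\in\Psi_c$ all lie in one compact set $Q\subseteq\mathcal I_r$.

Suppose that $\tau^t\to\infty$. By (2), $\mathcal C^{\tau^t}$ eventually contains $Q\times\Psi_c$. From then on, if $f_t\ge c$ and $F(\hat u^{t+1})\ge c$, the candidate lies in $Q\times\Psi_c$ and is accepted. Every restart returns to the value $f_0>c$ and is followed by another restart. So infinitely many $t$ satisfy
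$$F(\hat u^{t+1})<c\le f_t\le F(\hat q^{t+1},\psi^t).$$
At these times $(\hat q^{t+1},\psi^t)\in Q\times\Psi_c$, so a subsequence converges to some $(q,\psi)$ with $F(q,\psi)\ge c$. Lemma 2 with $\ell=c$ gives $F(q,\psi)=c$ and $(q,\psi)\in\mathcal L$. This contradicts the choice of $c$.

Hence $\tau^t$ has a finite limit $\tau$, the path stays in $\mathcal C^\tau\cup\{u^0\}$, and $u^{t+1}=\hat u^{t+1}$ for large $t$. This proves a).

*Cluster points.* As $t\to\infty$,
$$f_t\le F(q^{t+1},\psi^t)\le f_{t+1}+o(1). \tag{5}$$
The first inequality is Step i). If the second failed, compactness would give a convergent subsequence of $(q^{t+1},\psi^t)$ contradicting Lemma 2. We deduce the following, for any real $c$.

$(*)$ *If $f_{t-1}\ge c-o(1)$ and $f_{t+1}\le c+o(1)$ along an infinite set $T$, then every cluster point $(q,\psi)$ of $\{u^t\}_{t\in T}$ lies in $\mathcal L$ and satisfies $F(q,\psi)=c$.*

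Indeed, by (5), the five numbers
$$f_{t-1},\quad F(q^t,\psi^{t-1}),\quad f_t,\quad F(q^{t+1},\psi^t),\quad f_{t+1}$$
all tend to $c$ along $T$. Extract a subsequence on which $(\psi^{t-1},q^t,\psi^t,q^{t+1})\to(\psi^-,q,\psi,q^+)$. Lemma 2, applied at the times $t-1$ and at the times $t$, shows that $(q,\psi^-)$ and $(q^+,\psi)$ lie in $\mathcal L$, both with value $c$. Hence $\max F(q,\cdot)=\max F(\cdot,\psi)=c=F(q,\psi)$, which proves $(*)$.

*Conclusion.* Let $a=\liminf_t f_t$ and $a'=\limsup_t f_t$.

If $a=a'$, apply $(*)$ to all times. Every point of $\Omega$ then lies in $\mathcal L$ and has value $a$. By compactness, this gives b) and the conclusion of c), with $L^*=e^a$.

If $a<a'$, take any $c\in(a,a')$. By (5), $f_{2s-1}-o(1)\le f_{2s}\le f_{2s+1}+o(1)$, so $\{f_{2s}\}_s$ also has lower limit $a$ and upper limit $a'$. Thus $f_{t-1}\ge c>f_{t+1}$ for infinitely many $t$, and $(*)$ gives $c\in F(\mathcal L\cap\Omega)$. This set is compact, so it contains $[a,a']$. This proves b), and it shows that the case $a<a'$ cannot occur under the hypothesis of c). ∎

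## Appendix II
## Application to Image Segmentation

We check the claims of Section V. Both $\ln W$ and $\ln\tilde W^{J,b}$ are logarithms of sums of exponentials of affine functions of $\beta$, so they are convex. Together with the compactness of $\Psi$, this gives **A1**–**A3**. The set $\mathcal L$ is closed in the compact set $\mathcal I\times\Psi$, which gives **A4**.

For **A5**, let $\pi_b=p_Z(\cdot;b)$ and $h=e^{(\beta-b)U}$. Then
$$\partial_\beta\ln\tilde W^{J,b}(\beta)=\frac{J^{-1}\sum_j(Uh)(Z^j)}{J^{-1}\sum_jh(Z^j)},\qquad\partial_\beta\ln W(\beta)=\frac{\pi_b(Uh)}{\pi_b(h)} .$$
The function $h$ is bounded above and away from zero, uniformly in $\beta,b\in\mathcal B$. It thus suffices to bound the $L^r$-norm of $\sum_{j\le J}\{v(Z^j)-\pi_b(v)\}$ by a constant times $\sqrt J$, uniformly in $b$ and in $|v|\le1$.

The entries of the Gibbs kernel $P_b$ have a positive lower bound independent of $b$. So $w=\sum_{n\ge0}\{P_b^nv-\pi_b(v)\}$ is uniformly bounded, and $v-\pi_b(v)=w-P_bw$. The sum in question equals
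$$w(Z^1)-w(Z^{J+1})+\sum_{j=1}^J\big\{w(Z^{j+1})-P_bw(Z^j)\big\}.$$
The last term is a martingale $M_J$ with increments bounded by a constant $d$. Azuma's inequality [17], $\mathbb P(|M_J|\ge x)\le2e^{-x^2/(2Jd^2)}$, gives the required bound for every $r$ and $\lambda$. Choosing $r>\max(2,2/\kappa)$ gives **A6**.

Finally, let $(q,\psi)\in\mathcal L$. By (1), $q$ lies in the relative interior of $\mathcal I$, viewed as a product of simplices. The point $\psi$ lies in the relative interior of one of the finitely many faces of $\Psi$. So $(q,\psi)$ is a critical point of the restriction of $L$ to the product of these two relative interiors. This restriction is $C^\infty$, and by Sard's theorem [18] the critical values of a $C^\infty$ function have measure zero. Hence $L(\mathcal L)$ has an empty interior.
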